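# Switch-off time of distributed transient frequency control in power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient frequency controller of Zhang and Cortés keeps selected buses of a power network inside safe frequency bands and switches off after a finite time. We ask how this time compares with the least that any safe input can achieve. We consider the linearized swing equations with constant injections and linear class-$\mathcal K$ functions, with the synchronized frequency between the activation thresholds. If the controlled buses share one band, the switch-off time is the spread of their initial angle errors divided by the width of the band, and this is optimal. Both statements hold up to a network-dependent additive term that is at most logarithmic in the disturbance. If the bands differ, we determine exactly the worst-case ratio to the optimum for large disturbances. For bands centered at the synchronized frequency, with widths within a factor $\rho$, its supremum is $2\sqrt\rho-1$. For the best input obeying the stability constraint behind the design, it is $1+\ln\rho$. A schedule that temporarily narrows the bands, using a common clock and no additional communication, has ratio at most $9(1+\ln\rho)$.

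## I. Introduction

A transient frequency controller draws on reserves that are meant to be used briefly. The design in [1] reflects this: it confines the frequency of each controlled bus to a safe band, and its input vanishes after some time $t_0$. That guarantee does not say how large $t_0$ is. A frequency band is also a speed limit on the voltage angle, so enforcing it slows the motion of the network to its new operating point. It is therefore natural to ask how long the controller stays on, and whether a planner who knows the entire network could finish sooner.

*Literature review.* The controller of [1] is based on control barrier functions [3]. The journal version [2] treats sinusoidal flows, bounds the input magnitude, and estimates the rate at which an unsafe frequency approaches its band. The receding-horizon design in [4] reduces control effort and also switches off in finite time. Recent barrier-based designs include [5], [6], and [5, Remark 12] points out the lack of a bound on the re-entry time for the controller proposed there. The work [7] studies stability of safety filters with several affine constraints. To our knowledge, the switch-off time has not been estimated or compared with the optimum.

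The closest result we know comes from consensus theory. Cortés [8] showed that the signed Laplacian flow $\dot x=-\operatorname{sgn}(Lx)$ reaches agreement in a time equal to half the initial spread. Under a large disturbance, the closed loop of [1] resembles this flow with a different pair of speeds at each bus. This analogy guides our analysis, although no proof relies on it. Intersecting reachable sets is a standard approach to minimum-time consensus [9]. We also use Kron reduction [10] and the geometric guessing technique of online search [11].

*Statement of contributions.* For the linearized model, we first determine the minimum switch-off time over all safe inputs, up to a logarithmic term. We show that the controller of [1] attains it, to the same accuracy, whenever the controlled buses share a band. The main difficulty is that inertia makes a bus lag each time it reverses direction. We control the accumulated lag with a maximum principle for running maxima. The result extends to sinusoidal flows when all buses are controlled, the band is narrow, and the initial angle spread is below an explicit bound.

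When the bands differ, a fast bus can drag a slow one away from its destination. For every finite collection of bands, we give the exact worst-case ratio to the optimum for large disturbances. For bands centered at the synchronized frequency, we then find how much of this loss is forced by the stability constraint of [1], and give a distributed schedule that comes within a factor of nine of that limit. As in [1], input magnitudes are unconstrained.

## II. Preliminaries

*1) Notation:* We write $z^+=\max\{z,0\}$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Index sets used as subscripts select subvectors and submatrices. The vector of ones is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^T/n$.

*2) Graph theory:* Let $L$ be the Laplacian of a connected graph with $n$ vertices and positive weights $b_{ij}$. Partition the vertices into $\mathfrak C$ and $\mathfrak U$, with $|\mathfrak C|\ge2$. Then $L_{\mathfrak{UU}}$ is positive definite, and
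$$\hat L=L_{\mathfrak{CC}}-L_{\mathfrak{CU}}L_{\mathfrak{UU}}^{-1}L_{\mathfrak{UC}}$$
is the Laplacian of a connected weighted graph on $\mathfrak C$ [10]. With $\xi=L_{\mathfrak{UU}}^{-1}[Lx]_{\mathfrak U}$,
$$[Lx]_{\mathfrak C}=\hat Lx_{\mathfrak C}+L_{\mathfrak{CU}}\xi,\qquad x^TLx=x_{\mathfrak C}^T\hat Lx_{\mathfrak C}+\xi^TL_{\mathfrak{UU}}\xi. \tag{1}$$
In a path graph, $N$ consecutive unit edges whose inner vertices lie in $\mathfrak U$ reduce to one edge of weight $1/N$. If $\mathfrak U$ is empty, $\hat L=L$.

*3) Random walks:* Let $P$ be an irreducible stochastic matrix, and let $\mathcal H_{ir}$ be the expected number of steps needed to reach $r$ from $i$. For $c\geq 0$,
$$z_i\le[Pz]_i+c\ \text{ for all } i\ne r\quad\Longrightarrow\quad z_i\le z_r+c\,\mathcal H_{ir}\ \text{ for all } i. \tag{2}$$
Indeed, $y_i=z_i-c\mathcal H_{ir}$ satisfies $y_i\le[Py]_i$ for $i\neq r$, so it attains its maximum at $r$.

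## III. Problem statement

### A. Power network model

As in [1], the angles and frequencies obey $\dot\theta=\omega$ and $M\dot\omega=-E\omega-L\theta+p+u$. The inertia and damping matrices $M,E$ are positive and diagonal, and $u_i=0$ outside the set $\mathfrak C$ of controlled buses, $|\mathfrak C|\ge2$. The injection $p$ is constant. If it only becomes constant after a finite time, we start the clock then.

Let $\omega_\infty=\sum_ip_i/\sum_iE_i$ and $L\theta_\infty=p-\omega_\infty E\mathbf 1$. Define the angle error $x=\theta-\theta_\infty-\omega_\infty t\mathbf 1$. From now on, all frequencies and frequency bounds are measured relative to $\omega_\infty$. Then
$$\dot x=\omega,\qquad M\dot\omega=f+u,\qquad f\triangleq-E\omega-Lx. \tag{3}$$

Each $i\in\mathfrak C$ has a safe band $[l_i,h_i]$ and thresholds with
$$l_i<l_i^{\rm thr}<0<h_i^{\rm thr}<h_i,$$
which is the hypothesis on $\omega_\infty$ made in [1]. With linear class-$\mathcal K$ functions of slope $\gamma_i>0$, the controller of [1] is
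$$u_i=\begin{cases}\min\Big\{0,\ \gamma_i\dfrac{h_i-\omega_i}{\omega_i-h_i^{\rm thr}}-f_i\Big\},&\omega_i>h_i^{\rm thr},\\[1mm] 0,& l_i^{\rm thr}\le\omega_i\le h_i^{\rm thr},\\[1mm] \max\Big\{0,\ \gamma_i\dfrac{l_i-\omega_i}{l_i^{\rm thr}-\omega_i}-f_i\Big\},&\omega_i<l_i^{\rm thr}.\end{cases} \tag{4}$$
It is locally Lipschitz, it keeps each band invariant, and it moves an unsafe frequency monotonically toward its band [1], [2]. It is designed to meet the *stability constraint*
$$\omega_iu_i\le0,\qquad u_i=0\ \text{ if }\omega_i=0. \tag{5}$$
With $\delta=\min_i\min\{h_i^{\rm thr},-l_i^{\rm thr}\}$, it satisfies the stronger inequality
$$\omega_iu_i\le-\delta|u_i|. \tag{6}$$

The bands are drawn from a finite *catalogue* $\mathcal B$ of intervals $a=[l_a,h_a]$, with $l_a<0<h_a$ and width $w_a=h_a-l_a$. We fix $\Omega$ such that these intervals lie in $[-\Omega,\Omega]$, and consider initial states with $\|\omega(0)\|_\infty\le\Omega$.

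The letter $K$ denotes constants that may change from line to line. They may depend on the network, $\mathfrak C$, $\mathcal B$, the thresholds, $\Omega$, and a positive lower bound on the gains. They do not depend on the initial state.

### B. Performance goal

An input is a locally bounded measurable function of time, supported on $\mathfrak C$. It is *safe* if $\omega_i(t)\in[l_i,h_i]$ for all $i\in\mathfrak C$ and $t\ge0$. Its *switch-off time* is the least time after which it vanishes almost everywhere. We compare:

- $t_0$, the switch-off time of (4);
- $t_{\rm stab}$, the infimum of the switch-off times of safe inputs satisfying (5);
- $t_{\rm safe}$, the infimum of the switch-off times of all safe inputs.

Whenever $t_{\rm stab}$ or $t_{\rm safe}$ appears, the controlled buses are assumed to start in their bands. Then $t_{\rm safe}\le t_{\rm stab}\le t_0$. Under (4), and under every safe input,
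$$\|\omega_{\mathfrak C}(t)\|_\infty\le\Omega\quad\text{for all }t\ge0. \tag{7}$$

A step $-RLy$ in the injections, applied at equilibrium, produces the initial state $(x,\omega)=(Ry,0)$. The *worst-case ratio* of $t_0$ for the catalogue $\mathcal B$ is the supremum of
$$\limsup_{R\to\infty}\ t_0/t_{\rm safe}$$
over all networks, controlled sets, assignments of bands from $\mathcal B$, thresholds, gains, and vectors $y$ that are nonconstant on $\mathfrak C$. We define it in the same way for other switch-off times.

**Remark III.1** *(Large disturbances and narrow bands).* Fix the disturbance and shrink the bands and thresholds by a factor $R$. Multiplying $x,\omega,u$ by $R$ restores the bands, and multiplies the disturbance and the gains by $R$. Our constants use only a lower bound on the gains. The limit $R\to\infty$ therefore also describes narrow bands under a fixed disturbance, which may be small enough for the linearization to apply. •

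## IV. Constraints on the switch-off time

This section shows that switching off is essentially equivalent to bringing the *spread*
$$d(t)\triangleq\operatorname{osc}x_{\mathfrak C}(t)$$
down to a constant. We use the energy $H=\frac12\omega^TM\omega+\frac12x^TLx$, which is positive definite in $(\Pi x,\omega)$.

### A. Reduction to the spread

**Lemma IV.1** *(Terminal phase).* For all $H_0,\delta>0$ there is $T_0$ with the following property. If $H(s)\le H_0$ and (6) holds from time $s$ on, then $H$ decays exponentially, and $\|\omega(t)\|_\infty<\delta$ and $u(t)=0$ for $t\ge s+T_0$.

*Proof.* We have $\dot H\le-\omega^TE\omega-\delta\|u\|_1$, so $H\le H_0$ from time $s$ on. The function $V=H+\epsilon(\Pi x)^TM\omega$ satisfies
$$\dot V\le-\omega^TE\omega-\delta\|u\|_1+\epsilon\big(\omega^T\Pi M\omega-(\Pi x)^TE\omega-x^TLx+\|\Pi x\|_\infty\|u\|_1\big).$$
For small $\epsilon>0$, we have $H/2\le V\le2H$, and $\epsilon\|\Pi x\|_\infty\le\delta$ on $\{H\le H_0\}$. By Young's inequality, the quadratic terms are also negative definite in $(\Pi x,\omega)$ for small $\epsilon$. Hence $\dot V\le-cV$ for some $c>0$ independent of the trajectory. Finally, (6) forces $u_i=0$ when $|\omega_i|<\delta$. ∎

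**Lemma IV.2** *(Elimination of uncontrolled buses).* There are constants $\beta,\eta>0$ such that, with
$$t_\star\triangleq\beta^{-1}\ln\big(1+\|[Lx(0)]_{\mathfrak U}\|_2\big),$$
every trajectory obeying (7) satisfies, for $t\ge t_\star$ and $i\in\mathfrak C$,
$$\big|f_i+[\hat Lx_{\mathfrak C}]_i\big|\le\eta-1,\qquad H\le K(1+d^2). \tag{8}$$

*Proof.* The variable $\xi$ in (1) obeys
$$\dot\xi=\omega_{\mathfrak U}+L_{\mathfrak{UU}}^{-1}L_{\mathfrak{UC}}\,\omega_{\mathfrak C},\qquad M_{\mathfrak{UU}}\dot\omega_{\mathfrak U}=-E_{\mathfrak{UU}}\omega_{\mathfrak U}-L_{\mathfrak{UU}}\xi .$$
This linear system has positive definite inertia, damping and stiffness, so it is exponentially stable. Its input $\omega_{\mathfrak C}$ is bounded by (7). Hence
$$\|(\xi,\omega_{\mathfrak U})(t)\|_2\le K\big(1+e^{-\beta t}\|\xi(0)\|_2\big)$$
for some $\beta>0$. The right side is at most a constant for $t\ge t_\star$, and (8) follows from (1). ∎

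Note that $t_\star\le K\ln(2+\|x(0)\|_2)$. Moreover, $t_\star=0$ if all buses are controlled, or if the disturbance is a balanced step at the controlled buses.

**Lemma IV.3** *(Spread after switch-off).* If (7) holds and $u=0$ on $[s,\infty)$, then $d(t)\le K$ for all $t\ge s$.

*Proof.* Free motions decay exponentially by Lemma IV.1. Thus
$$x_i(t)-x_j(t)=-\int_t^\infty(\omega_i-\omega_j).$$
The outputs $\omega_{\mathfrak C}(t+\cdot)$ of free motions form a finite-dimensional space, on which the $L^1$ and $L^\infty$ norms are equivalent. Now use (7). ∎

### B. Minimum switch-off time

Define the *travel time*
$$T(x)\triangleq\max_{i,j\in\mathfrak C}\frac{x_i-x_j}{h_j-l_i}.$$
It is the least $T\geq0$ for which the intervals $[x_i+l_iT,\,x_i+h_iT]$ have a common point. Adding a multiple of $\mathbf 1$ to $x$ does not affect the dynamics. We may thus take this point to be zero, so that
$$-h_iT(x)\le x_i\le-l_iT(x),\qquad i\in\mathfrak C. \tag{9}$$

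**Proposition IV.4** *(Minimum switch-off time).* 
$$T(x(0))-K\le t_{\rm safe}\le T(x(0))+K(1+t_\star).$$

*Proof.* Under a safe input, $x_i(t)-x_j(t)\ge x_i(0)-x_j(0)-(h_j-l_i)t$. Lemma IV.3 gives the lower bound.

For the upper bound, let $T=T(x(0))$ and choose $c_i\in[l_i,h_i]$ such that $x_i(0)+c_iT$ is the same for all $i\in\mathfrak C$. The input can impose any Lipschitz path on $\omega_{\mathfrak C}$. Move $\omega_i$ linearly to $c_i$ in unit time and hold it for time $T$. Then move it linearly to zero in unit time and hold it for time $t_\star$. At this point $d\le4\Omega$, so $H\le K$ by (8). Apply (4) from then on and use Lemma IV.1. ∎

## V. Distributed controller analysis

In this section the input is (4). The reflection $(x,\omega,u)\mapsto-(x,\omega,u)$ preserves the form of the closed loop and replaces each band $[l,h]$ by $[-h,-l]$. Every one-sided statement below therefore has a mirror image.

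### A. A comparison principle

A bus under a sustained force moves at its speed limit, up to a bounded lag.

**Lemma V.1** *(Saturated motion).* Let $\mu=\max_{i\in\mathfrak C}4M_i\Omega^2/\min\{1,\gamma_i\}$. For $i\in\mathfrak C$ and $s\le t$:

(i) $l_i(t-s)-\mu\le x_i(t)-x_i(s)\le h_i(t-s)+\mu$;

(ii) if $f_i\ge1$ on $(s,t)$, then $x_i(t)-x_i(s)\ge h_i(t-s)-\mu$;

(iii) if $f_i\le-1$ on $(s,t)$, then $x_i(t)-x_i(s)\le l_i(t-s)+\mu$.

*Proof.* Let $c=\min\{1,\gamma_i\}/(2M_i\Omega)$. By (4) and (7), $\dot\omega_i\le-c(\omega_i-h_i)$ whenever $\omega_i>h_i$. So $(\omega_i-h_i)^+$ has integral at most $2\Omega/c\le\mu$. This and its mirror image give (i).

If $f_i\ge1$ and $\omega_i<h_i$, then
$$M_i\dot\omega_i\ge\min\{1,\ \gamma_i(h_i-\omega_i)/\Omega\}\ge M_ic\,(h_i-\omega_i).$$
So $(h_i-\omega_i)^+$ has integral at most $\mu$ over $[s,t]$. This is (ii), and (iii) is its mirror image. ∎

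Call a Lipschitz function $X$ an *upper front* on $[s,t]$ if $\dot X\ge-\Omega$ and, for every $i\in\mathfrak C$, there is $t_i^\circ\in[s,t]$ such that
$$x_i\le X\ \text{ on }[s,t_i^\circ],\qquad \dot X\ge l_i\ \text{ a.e. on }(t_i^\circ,t).$$
In words, once bus $i$ might have reached the front, the front descends no faster than that bus can. The next result shows that the lags do not accumulate, however often the highest bus changes, provided one bus stays low.

**Lemma V.2** *(Comparison with an anchor).* There is a constant $\kappa\geq1$ with the following property. Let $X$ be an upper front on $[s,t]$, with $s\ge t_\star$. If some $r\in\mathfrak C$ satisfies $x_r\le X+\mu$ on $[s,t]$, then $x_i\le X+\kappa$ on $[s,t]$ for every $i\in\mathfrak C$.

*Proof.* Let $P_{ij}=-\hat L_{ij}/\hat L_{ii}$ for $j\ne i$, and $P_{ii}=0$. This matrix is stochastic and irreducible. Put
$$z_i=\max_{[s,t]}\,(x_i-X)^+,\qquad c=\mu+\max_i\eta/\hat L_{ii}.$$
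We claim that $z_i\le[Pz]_i+c$. This is clear if $z_i=0$. Otherwise, $z_i$ is attained at some $t'>t_i^\circ$. Let $s'$ be the last time in $[t_i^\circ,t']$ at which $[\hat Lx_{\mathfrak C}]_i\le\eta$, and let $s'=t_i^\circ$ if there is no such time.

On $(s',t')$ we have $\dot X\ge l_i$, and $f_i\le-1$ by (8). Lemma V.1(iii) gives
$$z_i\le x_i(s')-X(s')+\mu .$$
If $s'=t_i^\circ$, the right side is at most $\mu$. Otherwise,
$$x_i(s')-X(s')\le\sum_jP_{ij}\big(x_j(s')-X(s')\big)+\frac\eta{\hat L_{ii}}\le[Pz]_i+\frac\eta{\hat L_{ii}}.$$
This proves the claim. Since $z_r\le\mu$, (2) gives $z_i\le\mu+c\max_{j,r}\mathcal H_{jr}$. ∎

### B. Time optimality for a common band

**Theorem V.3** *(Common band).* Suppose all controlled buses have the same band, of width $w$. Their thresholds and gains may differ. Then
$$\frac{d(0)}w-K\le t_0\le\frac{d(0)}w+K(1+t_\star).$$
In particular, $t_0-t_{\rm safe}\le K(1+t_\star)$.

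*Proof.* The lower bound follows from Lemmas V.1(i) and IV.3.

Let the band be $[l,h]$, and put $t'=t_\star+d(t_\star)/w$. The function
$$X(t)=\max_{i\in\mathfrak C}x_i(t_\star)+l(t-t_\star)$$
is an upper front on $[t_\star,t']$. By Lemma V.1(i), the controlled bus that is lowest at time $t_\star$ stays below $X+\mu$ on this interval. Lemma V.2 and its mirror image give
$$d(t)\le d(t_\star)-w(t-t_\star)+2\kappa,\qquad t\in[t_\star,t']. \tag{10}$$
So $d(t')\le2\kappa$, and $t_0\le t'+K$ by (8) and Lemma IV.1. Since $d(t_\star)\le d(0)+2\Omega t_\star$, the upper bound follows. The last claim follows from Proposition IV.4, because $T(x(0))=d(0)/w$. ∎

Given the initial angle errors, the leading term does not depend on the topology, inertia, damping, thresholds or gains. The same law holds without linearization.

**Proposition V.4** *(Sinusoidal flows).* Let the line flows be $b_{ij}\sin(\theta_i-\theta_j)$, both in the dynamics and in (4). Let $\theta_\infty$ be a synchronous state whose largest angle difference across a line is $\lambda^*<\pi/2$. Suppose all buses are controlled, with common band $\varepsilon[l,h]$, thresholds proportional to $\varepsilon$, and fixed gains. Fix initial angles with
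$$d_0\triangleq\operatorname{osc}(\theta(0)-\theta_\infty)<\pi-2\lambda^*,$$
and let the initial frequencies be safe. Then, for small $\varepsilon$, we have $\operatorname{osc}(\theta(t)-\theta_\infty)\to0$ and
$$t_0=\frac{d_0}{\varepsilon (h-l)}+O(1)\qquad\text{as }\varepsilon\to0.$$
Every safe input under which $\operatorname{osc}(\theta(t)-\theta_\infty)\to0$ has switch-off time at least $t_0-O(1)$.

*Proof.* Fix $\zeta\in(d_0,\pi-2\lambda^*)$ and divide $x,\omega,u$ by $\varepsilon\le1$. The band becomes $[l,h]$, of width $w$, and the gains do not decrease. The dynamics take the form $M\dot\omega=-E\omega-\nabla U(x)+u$, with $U(0)=0$. Recall that
$$\sin(\lambda+z)-\sin\lambda=2\cos(\lambda+z/2)\sin(z/2).$$
Hence, in the region $d\le\zeta/\varepsilon$, we have $\nabla U(x)=L(x)x$, where $L(x)$ is a symmetric Laplacian with weights in $[cb_{ij},b_{ij}]$ and $c>0$ is independent of $\varepsilon$. Integrating along rays gives $c\,x^TLx\le2U(x)\le x^TLx$ there.

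While the trajectory is in this region, the earlier estimates hold uniformly in $\varepsilon$:

- Lemma IV.1 and (8) hold with $U$ as the potential energy, $\hat L=L(x)$ and $t_\star=0$.
- Lemma V.1 does not use the form of $f$.
- In Lemma V.2, row $i$ of $P$ is evaluated at the time $s'$ chosen for bus $i$, or at any time if $z_i=0$. The entries of the resulting matrix are bounded below on the edges, so its hitting times are uniformly bounded.

Thus (10) holds up to time $d(0)/w$. Afterwards $d\le K$, because the energy does not increase. For small $\varepsilon$, both bounds are strictly below $\zeta/\varepsilon$, so the trajectory never leaves the region. Lemma IV.1 gives convergence and $t_0\le d(0)/w+K$.

Now take any safe input with $d\to0$. The time derivative of $\nabla U(x(t))$ is bounded uniformly in $\varepsilon$. After switch-off, integrating the dynamics over $[t,t+1]$ therefore gives $\|\nabla U(x(t))\|_2\le K$. If also $d\le\zeta/\varepsilon$, then $c\,x^TLx\le(\Pi x)^T\nabla U(x)$ yields $d\le K$. So after switch-off, $d$ avoids the interval $(K,\zeta/\varepsilon]$. Since $d$ is continuous and tends to zero, $d\le K$ at switch-off. As $d$ decreases at rate at most $w$, the switch-off time is at least $(d(0)-K)/w$. ∎

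### C. Exact worst case for different bands

We return to the linear model. We first remove the anchor from Lemma V.2, at a logarithmic cost.

**Lemma V.5** *(Comparison without an anchor).* Let $K_0=4\kappa\Omega/\delta$. Suppose $s\ge t_\star$ and $d\ge K_0$ on $[s,t]$. If $X$ is an upper front on $[s,t]$, then on this interval
$$x_i\le X+K\ln(2+d(s)),\qquad i\in\mathfrak C.$$

*Proof.* Divide $[s,t]$ into windows by $s_0=s$ and $s_{q+1}=\min\{t,\ s_q+d(s_q)/(2\Omega)\}$. Buses rise, and fronts descend, at speed at most $\Omega$. So the controlled bus that is lowest at $s_q$ stays below every upper front on $[s_q,s_{q+1}]$. Lemma V.2 thus applies on each window.

Apply it first to the front that starts at $\max_{i\in\mathfrak C}x_i(s_q)$ and has slope $-\delta$, and then to its mirror image. On a window of full length, this gives
$$d(s_{q+1})\le\Big(1-\frac\delta\Omega\Big)d(s_q)+2\kappa\le\Big(1-\frac\delta{2\Omega}\Big)d(s_q).$$
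Hence there are at most $K\ln(2+d(s))$ windows. By induction on $q$, the function $X+q\kappa$ is an upper front on $[s_q,s_{q+1}]$, and $x_i\le X+(q+1)\kappa$ there. ∎

The next result describes how buses drag one another. It will supply both lower bounds of the paper.

**Lemma V.6** *(Dragging).* Let $l_1<\dots<l_k<0$, $g_j\ge0$, and $0=\tau_1\le\dots\le\tau_k$. Define
$$m_j(\sigma)=-l_j+g_j\min\{\sigma,\tau_j\}+l_j(\sigma-\tau_j)^+,$$
and assume $m_{j-1}(\tau_j)=m_j(\tau_j)$ for $j\ge2$. Let $\epsilon,R>0$, and let $x_1,\dots,x_k$ be Lipschitz functions on $[0,\bar t\,]$ with $x_j(0)=-l_jR$ and $\dot x_j\ge l_j$. Suppose that, for $j\ge2$,
$$x_{j-1}-x_j\ge\epsilon R\ \text{ on }(s,t)\quad\Longrightarrow\quad x_j(t)-x_j(s)\ge g_j(t-s)-\mu. \tag{11}$$
Then $x_j(t)\ge R\,m_j(t/R)-(j-1)(\epsilon R+\mu)$ on $[0,\bar t\,]$.

*Proof.* For $j=1$, this follows from $\dot x_1\ge l_1$. Assume it for $j-1$. On $[0,\tau_j]$, the function $m_{j-1}-m_j$ is concave and is nonnegative at both ends, so $m_{j-1}\ge m_j$ there.

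For $t\le\tau_jR$, let $s$ be the last time in $[0,t]$ with $x_{j-1}-x_j\le\epsilon R$, or $s=0$ if there is none. In both cases,
$$x_j(s)\ge R\,m_j(s/R)-(j-2)(\epsilon R+\mu)-\epsilon R.$$
Adding (11) gives the claim at $t$. For $t>\tau_jR$, use $\dot x_j\ge l_j$. ∎

For each $a\in\mathcal B$, define recursively
$$\tau_a=\max_{c:\,l_c<l_a}\frac{l_a-l_c+w_c\tau_c}{h_a-l_c},\qquad \tau'_a=\max_{c:\,h_c>h_a}\frac{h_c-h_a+w_c\tau'_c}{h_c-l_a}, \tag{12}$$
where $c$ ranges over $\mathcal B$ and an empty maximum is zero. One may think of $\tau_a$ as the longest time for which faster buses can drag a bus with band $a$ upward, in units of the travel time. The number $\tau_a'$ is its mirror image. Let
$$\Gamma\triangleq1+\max_{a,c\in\mathcal B}\frac{w_a\tau_a+w_c\tau'_c}{h_c-l_a}. \tag{13}$$

**Theorem V.7** *(Worst-case switch-off time).* For every finite catalogue $\mathcal B$:

(i) on every network, $t_0\le\Gamma\,T(x(0))+K\ln(2+\|x(0)\|_2)$;

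(ii) the worst-case ratio of $t_0$ equals $\Gamma$. It is approached on paths with unit susceptances and identical inertias and dampings, for any thresholds and gains.

*Proof.* (i) Let $T=T(x(t_\star))$, so that $T\le T(x(0))+Kt_\star$. Normalize $x(t_\star)$ as in (9), and write $\sigma=t-t_\star$. For $a\in\mathcal B$, consider the lines
$$G_a(\sigma)=-l_aT+h_a\sigma,\qquad X_a(\sigma)=w_a\tau_aT+l_a(\sigma-T).$$
They cross at $\sigma=\tau_aT$. By (12),
$$X_c(\tau_aT)\le G_a(\tau_aT)=X_a(\tau_aT)\quad\text{whenever }l_c<l_a, \tag{14}$$
with equality if $c$ attains the maximum defining $\tau_a$.

We claim that $X=\mu+\max_aX_a$ is an upper front on every interval starting at $t_\star$. Take a bus $i$ with band $a$. For $\sigma\le\tau_aT$, Lemma V.1(i) gives $x_i\le G_a+\mu\le X_a+\mu\le X$. For $\sigma>\tau_aT$, (14) shows that every line $X_c$ with slope less than $l_a$ lies below $X_a$. So $\dot X\ge l_a$ there, which proves the claim.

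The mirror image of $X$ is $Y=-\mu-\max_c\{w_c\tau'_cT-h_c(\sigma-T)\}$. Let $w_0=\min_ch_c-\max_al_a>0$. By (13),
$$X-Y\le2\mu-w_0(\sigma-\Gamma T)\qquad\text{for }\sigma\ge\Gamma T.$$
As long as $d$ has stayed at least $K_0$ since $t_\star$, Lemma V.5 and its mirror image give
$$0\le d\le X-Y+K\ln(2+d(t_\star)).$$
Hence $d<K_0$ at some $\sigma\le\Gamma T+K\ln(2+d(t_\star))$. Now (8) and Lemma IV.1 give (i).

(ii) By (i) and Proposition IV.4, the ratio is at most $\Gamma$. For the converse, set $T=1$ in the lines above, and let $(a^*,c^*)$ attain the maximum in (13). The pairs $(a^*,a^*)$ and $(c^*,c^*)$ show that
$$\tau_{a^*}\le\Gamma-1,\qquad\tau'_{c^*}\le\Gamma-1.$$

*The bands.* Follow maximizers in (12) backward from $a^*$. This yields bands, labeled $1,\dots,k$, with $l_1<\dots<l_k$, $\tau_1=0$, band $k$ equal to $a^*$, and $X_{j-1}(\tau_j)=X_j(\tau_j)$.

The $\tau_j$ are nondecreasing. Indeed, $\tau_2\ge0=\tau_1$. If $\tau_j<\tau_{j-1}$ for some $j\ge3$, comparing slopes gives
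$$X_{j-2}(\tau_j)>X_{j-1}(\tau_j)=X_j(\tau_j),$$
contrary to (14). So these bands meet the hypotheses of Lemma V.6 with $g_j=h_j$ and $m_j=\min\{G_j,X_j\}$. The mirror construction gives a second chain, of length $k'$, ending in $c^*$.

*The network.* Fix $\epsilon>0$ and an integer $N>B/\epsilon$, where $B=2\Omega(1+\Gamma)$. Take a path of unit lines. Starting at its left end, place controlled buses $1,\dots,k$ with the bands of the first chain, with $N^j$ lines between buses $j$ and $j+1$. Place the second chain in the same way, starting at the right end. Put $N^{k+k'}$ lines between the last buses of the two chains.

Let $y_i=-l_i$ on the first chain and $y_i=-h_i$ on the second, and interpolate linearly at the uncontrolled buses. Then $T(y)=1$ and $[Ly]_{\mathfrak U}=0$. For the initial state $(Ry,0)$, we therefore have $t_\star=0$ and $t_{\rm safe}=R+O(1)$.

*The trajectory.* For $t\le\Gamma R$, (7) gives $d(t)\le BR$. If $x_{j-1}-x_j\ge\epsilon R$ on the first chain, then
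$$-[\hat Lx_{\mathfrak C}]_j\ge N^{-j}(N\epsilon-B)R\ge\eta$$
for large $R$. Thus $f_j\ge1$ by (8), and (11) follows from Lemma V.1(ii). Apply Lemma V.6 to the first chain and its mirror image to the second. For $\sigma\in[\Gamma-1,\Gamma)$, we obtain
$$d(\sigma R)\ge R\,(h_{c^*}-l_{a^*})(\Gamma-\sigma)-2|\mathcal B|(\epsilon R+\mu).$$
Given $\sigma$, choose $\epsilon$ so small that the right side tends to infinity with $R$. Lemma IV.3 then gives $t_0>\sigma R$ for large $R$. Let $\sigma\to\Gamma$. ∎

**Corollary V.8** *(Concentric bands).* One has $\Gamma=1$ if and only if $\mathcal B$ consists of one band. If the bands have a common center and half-widths $v_1>\dots>v_k$, then
$$\Gamma=2\prod_{j=1}^{k-1}\frac{2v_j}{v_j+v_{j+1}}-1. \tag{15}$$
The supremum of $\Gamma$ over such catalogues with $v_1/v_k\le\rho$ is $2\sqrt\rho-1$.

*Proof.* If two bands differ, some $\tau_a$ or $\tau_a'$ is positive. Otherwise all are zero.

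For concentric bands, $\tau'=\tau$, and (12) reads
$$1+\tau_j=\max_{i<j}\frac{2v_i}{v_i+v_j}(1+\tau_i).$$
Inserting an intermediate half-width $v\in(v_j,v_i)$ increases the product, since
$$\frac{2v_i}{v_i+v}\cdot\frac{2v}{v+v_j}\ge\frac{2v_i}{v_i+v_j}\iff(v_i-v)(v-v_j)\ge0 .$$
So $1+\tau_j$ is the product over consecutive half-widths, and it increases with $j$. Then (13) gives $\Gamma=1+2\tau_k$, which is (15).

Each factor in (15) is at most $\sqrt{v_j/v_{j+1}}$, so $\Gamma\le2\sqrt\rho-1$. For geometrically spaced half-widths with $v_1/v_k=\rho$, the product equals
$$\sqrt\rho\,\Big(\cosh\frac{\ln\rho}{2(k-1)}\Big)^{-(k-1)},$$
which tends to $\sqrt\rho$ as $k\to\infty$. ∎

**Remark V.9** *(Re-entry time).* The upper bounds on $t_0$ in Theorems V.3 and V.7(i) allow unsafe initial frequencies bounded by $\Omega$. Both proofs end with Lemma IV.1, which places every controlled frequency between its thresholds. The same expressions therefore bound the time by which an unsafe frequency has re-entered its band. •

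## VI. Cost of the stability constraint and controller redesign

Under a large disturbance, constraint (5) essentially prevents a bus from moving against the force on it, but it does allow the bus to wait. The controller (4) instead lets the bus yield at full speed. This section separates the two effects.

We assume the bands are centered at the synchronized frequency:
$$\mathcal B=\{[-v_j,v_j]:j=1,\dots,k\},\qquad v_1>\dots>v_k.$$
Let $v(i)$ be the half-width at bus $i$, and define
$$\Lambda\triangleq1+\sum_{j=1}^{k-1}\Big(1-\frac{v_{j+1}}{v_j}\Big). \tag{16}$$
Over catalogues with $v_1/v_k\le\rho$, the supremum of $\Lambda$ is $1+\ln\rho$. The upper bound follows from $1-z\le-\ln z$, and geometric spacing approaches it.

### A. Controller synthesis

Fix $\varepsilon\in(0,1)$, put $\nu=\varepsilon v_k/(2\Lambda)$, and set all thresholds to $\pm\nu/2$. A *sweep with horizon $A$* consists of $k$ phases:

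- Phase $j<k$ lasts $(1-v_{j+1}/v_j)A$, and phase $k$ lasts $(1+\varepsilon)A$.
- In phase $j$, each bus with $v(i)\ge v_j$ runs (4) with the band $[-v_j,v_j]$.
- The other controlled buses *wait*, running (4) with the band $[-\nu,\nu]$.

A sweep lasts $(\Lambda+\varepsilon)A$. Each working band lies inside the true band, so the input is safe. It also satisfies (6) with $\delta=\nu/2$, and hence (5). Lemmas V.1 and V.5 apply within each phase, since they allow frequencies to start outside the working band. We take their constants to be the largest over the $k$ phases. Constants may now depend on $\varepsilon$.

**Lemma VI.1** *(Successful sweep).* There is a constant $A_0$ with the following property. Suppose a sweep with horizon $A\ge A_0$ starts at time $s\ge t_\star$, and $|x_i(s)|\le v(i)A$ for all $i\in\mathfrak C$. Then $d<K_0$ at some time during the sweep.

*Proof.* Suppose $d\ge K_0$ throughout. Let $X$ be the continuous function that starts at $(v_1+\varepsilon v_k/2)A$ and has slope $-v_j$ in phase $j$. It equals $(v_j+\varepsilon v_k/2)A$ at the start of phase $j$, and $-\varepsilon v_kA/2$ at the end of the sweep.

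A bus that waits in phase $j$ has waited since time $s$. By Lemma V.1(i), throughout that phase it satisfies
$$x_i\le v_{j+1}A+\nu\Lambda A+\mu\le X+\mu .$$
For all other controlled buses, the lower end of the working band equals $\dot X$. Hence, if $x_i\le X+c$ for all $i\in\mathfrak C$ at the start of a phase, with $c\ge\mu$, then $X+c$ is an upper front on that phase.

During the sweep $d\le KA$. Applying Lemma V.5 to the $k$ phases in turn gives, at the end of the sweep,
$$x_i\le-\varepsilon v_kA/2+K\ln(2+A).$$
The mirror argument gives $x_i\ge\varepsilon v_kA/2-K\ln(2+A)$. These inequalities are incompatible for large $A$. ∎

### B. Performance guarantees

**Theorem VI.2** *(Cost of the stability constraint).* Suppose the bands are centered at the synchronized frequency. Then:

(i) the worst-case ratio of $t_{\rm stab}$ equals $\Lambda$;

(ii) the controller that runs consecutive sweeps with horizons $1,4,4^2,\dots$ and $\varepsilon=1/17$ keeps the bands invariant, satisfies (5), and switches off by time
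$$9\Lambda\,T(x(0))+K(1+t_\star).$$
Its worst-case ratio is thus at most $9\big(1+\ln(v_1/v_k)\big)$.

*Proof.* (i) For the upper bound, use the configuration of phase $k$ until time $t_\star$. Then run one sweep with horizon $\max\{A_0,T(x(t_\star))\}$, and remain in phase $k$ afterwards. Lemma VI.1 applies by (9). By (8) and Lemma IV.1,
$$t_{\rm stab}\le(\Lambda+\varepsilon)T(x(0))+K(1+t_\star).$$
Since $\varepsilon$ is arbitrary, Proposition IV.4 shows that the ratio is at most $\Lambda$.

For the lower bound, use the path and initial state from Theorem V.7(ii). Give both chains the half-widths $v_1,\dots,v_k$, and replace $\Gamma$ by $\Lambda$ in the definition of $B$. Consider any safe input satisfying (5).

As before, for $t\le\Lambda R$ and large $R$, the inequality $x_{j-1}-x_j\ge\epsilon R$ implies $f_j\ge1$. If moreover $\omega_j<0$, then $u_j\ge0$ by (5), so $M_j\dot\omega_j\ge1$. On any interval where $f_j\ge1$, the integral of $(-\omega_j)^+$ is therefore at most $M_j\Omega^2/2\le\mu$. This is (11) with $g_j=0$.

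The remaining hypotheses of Lemma V.6 hold with
$$l_j=-v_j,\qquad\tau_j=\sum_{i<j}\Big(1-\frac{v_{i+1}}{v_i}\Big),$$
because $m_{j-1}(\tau_j)=v_j=m_j(\tau_j)$. The lemma and its mirror image give, for $\sigma\in[\Lambda-1,\Lambda)$,
$$d(\sigma R)\ge2Rv_k(\Lambda-\sigma)-2k(\epsilon R+\mu).$$
This bound is uniform over the inputs considered. For small $\epsilon$ and large $R$, Lemma IV.3 gives $t_{\rm stab}\ge\sigma R$, while $t_{\rm safe}=R+O(1)$. Let $\sigma\to\Lambda$.

(ii) Let $T=T(x(0))$ and $A_r=4^r$, and normalize $x(0)$ as in (9). Summing Lemma V.1(i) over the phases shows that, during sweep $r$, bus $i$ moves by at most
$$\big(1+\tfrac32\varepsilon\big)v(i)A_r+k\mu .$$
Once $r$ exceeds a constant, the state at the start of sweep $r$ therefore satisfies
$$|x_i|\le v(i)\Big(T+\frac{1+2\varepsilon}3A_r\Big).$$
That sweep starts no earlier than $(A_r-1)/3$. Hence the hypotheses of Lemma VI.1 hold as soon as
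$$A_r\ge\frac{3T}{2(1-\varepsilon)}+K(1+t_\star).$$
The first such horizon is at most four times the right side, and its sweep ends by time $\frac43(\Lambda+\varepsilon)A_r$.

Lemma IV.1 needs only (6), so it is unaffected by later changes of phase. With (8), it bounds the switch-off time by
$$\frac{8(\Lambda+\varepsilon)}{1-\varepsilon}\,T+K(1+t_\star).$$
For $\varepsilon=1/17$ and $\Lambda\ge1$, the coefficient of $T$ is at most $9\Lambda$. ∎

**Remark VI.3** *(Information requirements).* The controller in (ii) uses the same measurements as (4). Each bus additionally needs the list $v_1,\dots,v_k$ and a clock started at the disturbance. If the travel time is known, the single sweep in (i) comes arbitrarily close to $\Lambda$. Expanding the product in (15) shows that $\Lambda<\Gamma$ for $k\ge2$. Thus temporarily imposing stricter frequency limits can make the controller finish sooner. •

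## VII. Example

Consider four controlled buses on a path, with half-widths $2,1,1,2$, a weak middle line, and $x(0)=R\,(2,1,-1,-2)$. We describe the motion to leading order, for large $R$ and as the middle line becomes weak.

- The optimal safe input moves every bus toward zero at full speed and finishes at time $R$.
- Under (5), the inner buses cannot advance until the outer ones reach them. At best this happens at time $R/2$, and the transient ends at $3R/2$.
- Under (4), the inner buses first move outward. They meet the outer ones at $\pm4R/3$ at time $R/3$, and the transient ends at $5R/3$.

The table evaluates (15) and (16) for several catalogues.

| Relative widths | Best input satisfying (5): $\Lambda$ | Controller (4): $\Gamma$ |
|---|---|---|
| 1 | 1 | 1 |
| 2, 1 | 3/2 | 5/3 |
| 4, 2, 1 | 2 | 23/9 |
| 16, 8, 4, 2, 1 | 3 | 431/81 |

## VIII. Conclusions

On linearized networks with a common band, the controller of [1] switches off as early as any safe input can, up to a logarithmic term. With different bands, its worst-case ratio for large disturbances is exactly (13). For bands centered at the synchronized frequency, the stability constraint alone costs a factor of up to $1+\ln\rho$, while the controller loses a factor of up to $2\sqrt\rho-1$.

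The additive terms depend on the network and may dominate for mild disturbances or wide bands. It remains open whether the logarithm in Theorem V.7(i) is needed when all buses are controlled, how far the factor nine can be lowered, and what the corresponding ratios are under actuator limits.
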